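# Lower Bounds and Nearly Optimal Algorithms for Two-Way Compression: Convex Distributed Learning Takes $\tilde\Theta(d\kappa^{1/4})$ Bits per Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated gradient descent minimizes an average of $n$ smooth convex functions on $\mathbb R^d$, with condition number $\kappa$, by exchanging about $d\sqrt\kappa$ bits with each worker. Compression is known to shrink the worker-to-server part of this traffic. When both directions are charged, however, published methods still need order $d\sqrt\kappa$.

We determine how far this cost can fall as workers are added. We propose an algorithm, GRANITE, that needs only $\tilde O((d\kappa^{1/4}+\sqrt\kappa)\log(1/\epsilon))$ bits per link once $n\gtrsim\kappa^2$. It assumes no similarity between the local functions, and it uses the same order of rounds as uncompressed acceleration. We also prove that in high dimension every randomized first-order method spends $\Omega(d\kappa^{1/4})$ time on communication, whatever its encodings, local steps and number of workers. The optimal exponent of $\kappa$ is therefore $1/4$.

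## 1 Introduction

In centralized distributed learning, a server and $n$ workers repeatedly exchange vectors as large as the model. The links operate in parallel, so communication time is set by the number of bits that cross each link. Compression aims to reduce this number.

Huang, Chen, Yin and Yuan [1] studied the limits of compression by letting an adversary choose compressors from the unbiased or the contractive class. Their bounds, extended to convex problems in [2], show that the extra rounds can cancel the entire saving per round. They closed by asking whether other properties of compressors allow better rates.

Independence across workers is one such property. It helps on the uplink, where the server averages the errors away [3, 4]. The downlink is harder, because each worker feeds its own error into a nonlinear gradient map, and the resulting bias survives averaging. For non-convex problems and sparsifying compressors, more workers give at most a polylogarithmic gain on the downlink [6, 7]. For convex problems, published bidirectional methods do not improve on $d\sqrt\kappa$ in the worst case [2, 5]. We address the following question.

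*If messages may be encoded in any way, and workers and local steps are plentiful, how much communication does convex distributed learning need?*

**Table 1.** Worst-case bits per link. Logarithms are omitted and $d\ge\sqrt\kappa$.

| Method | Uplink | Downlink | Both directions |
|---|---|---|---|
| Accelerated gradient descent | $d\sqrt\kappa$ | $d\sqrt\kappa$ | $d\sqrt\kappa$ |
| NEOLITHIC, convex version [2] | $d\sqrt\kappa$ | $d\sqrt\kappa$ | $d\sqrt\kappa$ |
| ADIANA [3, 4] | $d+d\sqrt{\kappa/n}$ | $d\sqrt\kappa$ | $d\sqrt\kappa$ |
| 2Direction, tuned for both directions [5] | – | – | $d\sqrt\kappa$ |
| **GRANITE**, $n\gtrsim\kappa^2$ (Theorem 2) | $d\kappa^{1/4}$ | $d\kappa^{1/4}$ | $d\kappa^{1/4}$ |
| **Lower bound**, any $n\ge3$ (Theorem 1) | – | – | $d\kappa^{1/4}$ |

### 1.1 Main Results

- We prove an $\Omega(d\kappa^{1/4})$ lower bound on communication time. It needs no zero-respecting or linear-span condition, and it covers arbitrary bit messages.
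- We propose the **G**aussian-**r**andomized **an**chored **ite**ration (GRANITE), which attains this bound up to logarithms when $n\gtrsim\kappa^2$. It shortens the average message in both directions by a factor $\tilde\Omega(\kappa^{1/4})$ and still needs only $O(\sqrt\kappa\log(1/\epsilon))$ rounds.
- We identify a compression property that makes this possible: the error has a fixed distribution, independent of the input.
- For smooth convex problems with a minimizer of norm at most $R_0$, the same results hold with $LR_0^2/\epsilon$ in place of $\kappa$.

### 1.2 Related Works

**Communication compression.** Independent downlink compression is studied in [8], and [6] obtains downlink savings under a similarity condition. Compression with an exactly prescribed error law goes back to channel simulation [16]. It has been used in federated learning for privacy and smoothing [17]. Our Lemma 1 is a version of this known tool.

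**Local computation.** Local steps do not reduce the $\sqrt\kappa$ rounds needed on unrelated functions [9]. They have been combined with compression to reduce uplink traffic [11]. GRANITE builds on Douglas–Rachford splitting [12], whose federated use is developed in [13], and on Halpern's anchoring [14] with the residual estimate of [15]. That accelerated trajectories are unusually easy to extrapolate is also the mechanism behind higher-order acceleration [18, 23].

**Lower bounds in optimization.** The study of bit complexity begins with [10]. Splitting a chain between workers is standard [1, 9], as is hiding it by random rotations [19]. We adapt the wall function of Bubeck, Jiang, Lee, Li and Sidford [18], and we use Gaussian conditioning on adaptive matrix-vector products as in [22]. The new ingredient is a private linear mask that forces a worker to receive $\Omega(d)$ bits before each step of the chain. It is related in spirit to the hardness of high-precision inner products in [21].

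## 2 Problem Setup

We consider
$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),$$
with optimal value $f^\star$. The letter $C$ and the symbol $\lesssim$ denote absolute constants and bounds up to such constants. We write $\Pi_V$ for the orthogonal projection onto $V$.

**Function class.** The parameters $L,\mu,\Delta$ below are known to all parties, and $\kappa=L/\mu$.

**Assumption 1 (Smoothness and convexity).** *Each $f_i$ is convex with $L$-Lipschitz gradient. The average $f$ is $\mu$-strongly convex, and $f(0)-f^\star\le\Delta$.*

**Gradient oracle class.** Worker $i$ may query $(f_i(x),\nabla f_i(x))$ at any $x\in\mathbb R^d$. The server has no oracle.

**Communication.** Time is divided into *ticks*. In one tick, each link carries one bit in each direction, and different links may carry different bits. Computation and queries take no time. A round of self-delimiting messages thus costs, up to a constant factor, the length of its longest message.

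**Algorithm class.**

**Definition 1.** *The class $\mathcal A_Q$ contains all protocols with shared randomness in which each worker makes at most $Q$ queries. Every query and every transmitted bit is an arbitrary measurable function of what its issuer has seen. The server decides when to stop and outputs $\hat x$.*

## 3 Lower Bounds

Call an algorithm $\epsilon$-accurate if $\mathbb E[f(\hat x)]-f^\star\le\epsilon$ on every instance satisfying Assumption 1. The minimax measure is
$$\mathsf B(\epsilon)=\inf_{\epsilon\text{-accurate }A\in\mathcal A_Q}\ \sup_{\{f_i\}}\ \mathbb E[\text{number of ticks}].$$

**Theorem 1 (Arbitrary compression and local steps).** *There is an absolute constant $C$ with the following property. If $\kappa\ge C$, $n\ge3$, $\epsilon\le\Delta/100$ and $d\ge C(\kappa^{5/2}\log n+\kappa^{1/2}Q)$, then (proof in Appendix A)*
$$\mathsf B(\epsilon)\ge d\kappa^{1/4}/C.$$

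**Scope.** The parameters $n$ and $Q$ enter only through the dimension requirement. The bound therefore survives any fixed number of local steps, and even exponentially many workers.

**Origin of the exponent.** A chain of $T$ hidden directions needs condition number $T^2$. In a convex function we can keep each direction invisible until a query has correlation about $1/T$ with it. On its own, this threshold can be crossed with about $d/T^2$ bits. We therefore amplify, by a factor of order $T$, every deviation of a query from a subspace that the worker does not know. Each direction then costs $\Omega(d)$ bits, and the condition number becomes $T^4$.

## 4 GRANITE: A Nearly Optimal Algorithm

### 4.1 Gaussian Compressed Communication

Suppose the server holds $c\in\mathbb R^d$, and it shares a reference vector $c'$ and a scale $\sigma>0$ with a worker.

**Algorithm 1: $\mathrm{GCC}(c,c',\sigma)$**

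1. Read i.i.d. vectors $\zeta_1,\zeta_2,\ldots\sim\mathcal N(0,I_d)$ from fresh shared randomness.
2. The server sets $\delta=(c-c')/\sigma$ and $\ell(\zeta)=\exp(\langle\delta,\zeta\rangle-\|\delta\|^2/2)$.
3. It draws $h>0$ with density $q(h)=\mathbb P(\ell(\zeta_1)\ge h)$, and sends the first index $J$ with $\ell(\zeta_J)\ge h$.
4. The worker outputs $c'+\sigma\zeta_J$.

**Lemma 1 (GCC property).** *The output has law $\mathcal N(c,\sigma^2I_d)$. If GCC is run independently on $n$ links, the longest message has expected length $O(\|\delta\|^2+\log(2n))$ (proof in Appendix B.1).*

A good reference shortens the message and has no effect on the law of the output.

### 4.2 GRANITE Algorithm

For a sufficiently large absolute constant $C_0\ge2$, set
$$W=\lceil C_0\kappa^{1/4}\rceil,\qquad K=W^2,\qquad \alpha=\frac1W,\qquad \gamma=\frac1{\sqrt{\mu L}},\qquad \theta_k=\frac k{k+2}.$$
Divide $\{1,\dots,K\}$ into consecutive *blocks*, where the block starting at $t$ has length $\lceil t/W\rceil$ and the last block is cut off at $K$. There are $O(W\log K)$ blocks.

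The algorithm runs in epochs, each with a center $a$ and a radius $R$. Initially $a=0$ and $R=\sqrt{\Delta/\mu}$.

The uplink compressor $\mathrm{Up}(x)$ keeps $s=\lceil d/W\rceil$ coordinates, chosen uniformly by fresh shared randomness. It rounds them without bias to neighboring multiples of $R/\sqrt d$ and rescales by $d/s$. It is unbiased, and $\mathbb E\|\mathrm{Up}(x)\|^2\le W(\|x\|^2+R^2)$.

**Algorithm 2: one epoch of GRANITE**

*Setup.* Worker $i$ rounds the coordinates of $\nabla f_i(a)$ to the nearest multiples of $R/(\gamma\sqrt d)$, obtaining $g_i$. All parties learn $g=\frac1n\sum_ig_i$ exactly (Appendix B.4). Define
$$\phi_i(x)=f_i(a+x)-\langle g_i-g,x\rangle,\qquad P_i(z)=\arg\min_x\Big\{\gamma\phi_i(x)+\tfrac12\|x-z\|^2\Big\}.$$
Set $z_i=0$ on each worker, $b=0$ on the server, and $\sigma^2=R^2/(Kd)$.

*For $k=1,\dots,K$:*

1. Worker $i$ computes $x_i$ with $\|x_i-P_i(z_i)\|\le K^{-2}\|P_i(z_i)\|$, by local accelerated gradient steps started at $0$. It sends $\mathrm{Up}(x_i)$ and $\mathrm{Up}(z_i)$.
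2. The server averages these messages to get $\bar x$ and $\bar z$. It computes
$$e=\bar x-b,\qquad c=2\bar x-\bar z-\alpha e,\qquad v=\theta_k(b+\alpha e)-b,\qquad b\leftarrow b+v.$$
3. If $k$ starts a block, set $t=k$. The server then sends $c$ and $v$ rounded to multiples of $R/(K^2\sqrt d)$. Call the rounded vectors $\tilde c$ and $\tilde v$.
4. The server runs $\mathrm{GCC}(c,\ \tilde c+(k-t)\tilde v,\ \sigma)$ independently on every link. Worker $i$ obtains $c+\xi_{i,k}$ and sets
$$z_i\leftarrow\theta_k\,(z_i-x_i+c+\xi_{i,k}).$$

*End.* The server rounds the last $\bar x$ as in step 3 and sends it. All parties add it to $a$ and halve $R$.

**Theorem 2 (GRANITE with bidirectional compression).** *Suppose that Assumption 1 holds, $\epsilon<\Delta$, and $n\ge K^4=\Theta(\kappa^2)$. After $E=\lceil\log_4(\Delta/\epsilon)\rceil$ epochs, $\mathbb E[f(a)]-f^\star\le\epsilon$. The expected number of ticks is*
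$$O\big((d\kappa^{1/4}+\sqrt\kappa)\,E\,\log^2(nd)\big).$$
*The algorithm uses $O(\sqrt\kappa\,E)$ rounds and $O(\kappa^{3/4}E\log(2\kappa))$ queries per worker (proof in Appendix B).*

**Corollary 1 (General convex functions).** *Replace strong convexity and the gap bound by the existence of a minimizer of norm at most $R_0$, and let $\chi=LR_0^2/\epsilon\ge C$. Up to constants, the bounds of Theorems 1 and 2 hold with $\chi$ in place of $\kappa$ and $E=O(\log\chi)$.*

*Proof.* For the upper bound, add $\epsilon\|x\|^2/(2R_0^2)$ to each $f_i$ and solve to accuracy $\epsilon/2$, with $\Delta=LR_0^2/2$. For the lower bound, apply Theorem 1 with $\Delta=100\epsilon$ and $\mu=2\Delta/R_0^2$. ∎

**Remark 1.** The iteration tolerates noise of variance $R^2/K$ per round. This noise is stationary, so shifting time preserves its law. Combined with anchoring, this makes the server's signal $c$ smooth in time, although each worker's trajectory is rough. The variable $b$ damps the remaining oscillations. Linear extrapolation then stays accurate for a whole block, and GCC is cheap.

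**Remark 2.** There is no conflict with the lower bounds of [1, 2]. There the compressors are chosen by an adversary and may share their randomness.

## 5 Conclusion

With many workers and in high dimension, the communication time of convex distributed learning is $\tilde\Theta(d\kappa^{1/4})$.

The result has several limits. It concerns convex objectives with exact local gradients. It does not determine the complexity for $n\ll\kappa^2$, or the logarithmic factors. The lower bound does not cover workers that make order $d$ queries or know their functions completely. Finally, we do not count arithmetic, and the index search in GCC, as written, takes time exponential in the message length.

## Appendix A. Lower Bounds

We use two standard facts.

- For $a\ge b$, all singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+s$ of $\sqrt a$, except with probability $2e^{-s^2/2}$ [20, Corollary 5.35].
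- The projection of a uniform unit vector in $\mathbb R^h$ onto a fixed $j$-dimensional subspace has norm $O(\sqrt{(j+s)/h})$, except with probability $2e^{-s}$.

### A.1 Masked Chain Functions

Let $T\ge80$ be a multiple of $40$, and put
$$\rho=\frac1{4T},\quad \lambda=\frac{800}\rho,\quad \eta=\frac{10^{-4}}{T^2},\quad \mu=\frac1{5T^2},\quad m=\lfloor d/2\rfloor,\quad k=\lfloor m/4\rfloor .$$
Let $h=\lceil C_1\eta^{-2}T\log n\rceil$ and $r=(T+1)h$. We assume
$$d\ge C_2\,(T^{10}\log n+T^2Q), \tag{1}$$
where first $C_1$ and then $C_2$ are chosen large enough. Let $p\in\mathbb R^r$ and $z\in\mathbb R^m$ be two disjoint groups of coordinates of $x$.

Draw the following objects independently:

- unit vectors $u_1,\dots,u_{T+1}\in\mathbb R^r$, with $u_t$ uniform in the $t$-th group of $h$ coordinates;
- a matrix $H\in\mathbb R^{m\times r}$ with i.i.d. $\mathcal N(0,1/m)$ entries;
- for each worker, a matrix $G_i=[O_i,\ M_i]\in\mathbb R^{k\times(r+m)}$ with i.i.d. $\mathcal N(0,1/k)$ entries.

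By (1), with probability at least $0.99$ the following event $\mathcal E_0$ holds:
$$\|H\|\le2,\qquad\text{and for all }i,\qquad \|G_i\|\le5,\quad \|O_i^\top O_i-I\|\le\eta .$$

Define the mask $\Phi x=(p,\ \lambda(z-Hp))$. Split the workers into three sets $I_0,I_1,I_2$, each of size at least $n/5$.

Fix $j\in\{0,1\}$ and $i\in I_j$. Let $\mathcal T_j=\{t\le T:t\equiv j\bmod 2\}$ and $c_t=O_iu_t$. For $w\in\mathbb R^k$ define
$$\mathcal K=\{y:\|y\|\le1,\ |\langle c_t,y\rangle|\le\rho\text{ for all }t\},\qquad N(w)=\max_{y\in\mathcal K}\langle y,w\rangle,$$
$$\psi(w)=\max\Big\{0,\ \ N(w)-T,\ \ \max_{t\in\mathcal T_j}T\big(\langle c_t-c_{t+1},w\rangle-1\big)\Big\}.$$
The term $N-T$ is the wall, and the terms indexed by $t$ are the chain terms. Let $F_i$ be the Moreau envelope of $\psi$. By minimax duality,
$$F_i(w)=\min_v\Big\{\psi(v)+\tfrac12\|w-v\|^2\Big\}=\max_{(y,\beta)\in\mathcal D}\Big\{\langle y,w\rangle-\beta-\tfrac12\|y\|^2\Big\}. \tag{2}$$
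Here $\mathcal D$ is the convex hull of $(0,0)$, of $\mathcal K\times\{T\}$, and of the points $(T(c_t-c_{t+1}),T)$ for $t\in\mathcal T_j$.

The function $F_i$ is convex and $1$-smooth, and $0\le F_i\le\psi$. The optimal $y$ equals $\nabla F_i(w)$, and the optimal $v$ equals $w-y$.

The local objectives are
$$f_i(x)=\frac\mu2\|x\|^2+\frac n{|I_j|}\times\begin{cases}F_i(G_i\Phi x),& i\in I_j,\ j\in\{0,1\},\\ 100\lambda^2\|z-Hp\|^2-\langle u_1,p\rangle,& i\in I_j,\ j=2.\end{cases}$$
They are $\mu$-strongly convex. On $\mathcal E_0$ they are $C_3T^2$-smooth for an absolute constant $C_3$.

**Lemma 2.** *Let $S=T/40$. On $\mathcal E_0$ we have $f(0)-f^\star\le14T$. Moreover, $f(x)-f^\star\ge T/4$ whenever $|\langle u_{S+1},p\rangle|\le\eta\|p\|$.*

*Proof.* Fix $1\le s\le T$, and write $e=z-Hp$. Let $s_j$ be the number of indices $t\le s$ in $\mathcal T_j$. Let $v_j$ be the sum of $u_t-u_{t+1}$ over these indices, so that $\|v_j\|^2=2s_j$.

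For $i\in I_j$, the pair $(O_iv_j,s_j)$ lies in $\mathcal D$, and $\|O_iv_j\|^2\le4s_j$. Hence (2) gives
$$F_i(G_i\Phi x)\ge\langle v_j,p\rangle-\eta\sqrt{2s}\,\|p\|-10\lambda\sqrt s\,\|e\|-3s_j .$$
We have $v_0+v_1=u_1-u_{s+1}$ and $100\lambda^2\|e\|^2-20\lambda\sqrt s\|e\|\ge-s$. Therefore
$$f(x)\ge-4s-\langle u_{s+1},p\rangle-3\eta\sqrt s\,\|p\|+\tfrac\mu2\|p\|^2. \tag{3}$$
Averaging (3) over $s=1,\dots,T$ gives
$$f(x)\ge-4T-2\|p\|/\sqrt T+\tfrac\mu2\|p\|^2\ge-14T.$$
Since $f(0)=0$, the first claim follows.

If $|\langle u_{S+1},p\rangle|\le\eta\|p\|$, then (3) with $s=S$ gives $f(x)\ge-4S-8\eta^2S/\mu\ge-T/8$.

For comparison, take $p^\circ=\frac12\sum_{t\le T}(T+1-t)u_t$ and $z^\circ=Hp^\circ$, with all other coordinates zero. Then $\|p^\circ\|^2\le T^3/4$. At $w=G_i\Phi x^\circ=O_ip^\circ$ we have
$$N(w)\le\rho T(T+1)/4\le T,\qquad \langle c_t-c_{t+1},w\rangle\le\tfrac12+\sqrt2\,\eta\|p^\circ\|\le1.$$
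Thus every $F_i$ vanishes there, and $f(x^\circ)\le-T/2+5\mu T^3/8=-3T/8$. ∎

### A.2 Truncated Functions

Fix $i\in I_j$ with $j\in\{0,1\}$, and let $\tau\le T$ with $\tau\notin\mathcal T_j$. Define $\mathcal K^\tau,N^\tau,\psi^\tau,\mathcal D^\tau,F_i^\tau$ by deleting every constraint and every chain term that involves some $c_t$ with $t>\tau$. Since $\tau\notin\mathcal T_j$, a deleted chain term involves only such vectors.

**Lemma 3.** *Let $\mathcal V$ be a subspace containing $w,c_1,\dots,c_\tau$. Then $\nabla F_i^\tau(w)\in\mathcal V$. If $\mathcal E_0$ holds and $\|\Pi_{\mathcal V}c_t\|\le\rho$ for all $t>\tau$, then $F_i$ and $F_i^\tau$ have the same value and gradient at $w$.*

*Proof.* Projecting $y$ onto $\mathcal V$ maps $\mathcal D^\tau$ into itself and preserves $\langle y,w\rangle$. So the optimal pair $(y,\beta)$ for $F_i^\tau(w)$ has $y\in\mathcal V$.

Under the additional hypotheses, $\Pi_{\mathcal V}\mathcal K^\tau\subseteq\mathcal K$. The optimal pair thus lies in $\mathcal D$, and $F_i(w)\ge F_i^\tau(w)$.

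For the reverse inequality, let $v=w-y\in\mathcal V$. Write $v=v'+v''$, where $v'$ is the projection of $v$ onto $\operatorname{span}(c_1,\dots,c_\tau)$. Testing with the vectors $v''/\|v''\|$ and $\rho v/(2\|v\|)$ gives
$$N^\tau(v)\ge\max\{\|v''\|,\ \rho\|v\|/2\}.$$
Since $\eta\le\rho^2/4$, for every $t>\tau$ we obtain
$$|\langle c_t,v\rangle|\le2\eta\|v'\|+\rho\|v''\|\le2\rho N^\tau(v).$$
Each deleted chain term is therefore at most $T(4\rho N^\tau(v)-1)=N^\tau(v)-T$. Since also $N\le N^\tau$, we get $\psi(v)\le\psi^\tau(v)$, and hence $F_i(w)\le F_i^\tau(w)$. Consequently $(y,\beta)$ is optimal for $F_i(w)$ as well. ∎

### A.3 The Truncated Execution

Fix an algorithm in $\mathcal A_Q$ and its shared randomness. Consider $S-1$ consecutive *stages*, each of $B=\lfloor m/4\rfloor$ ticks.

In the *truncated execution*, each query of a worker $i\in I_j$, $j\in\{0,1\}$, during stage $s$ is answered with $F_i^\tau$ in place of $F_i$. Here $\tau=\tau(i,s)$ is the element of $\{s,s+1\}$ that is not in $\mathcal T_j$. Everything before stage $s$ then depends on the vectors $u_t$ only through $u_1,\dots,u_s$.

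Fix such a pair $(i,s)$. Let $\mathcal Y\subseteq\mathbb R^{r+m}$ be spanned by $(u_1,0),\dots,(u_\tau,0)$ and by $\Phi x$ for all queries $x$ of worker $i$ up to the end of stage $s$.

The next lemma is the only place where the bit budget is used.

**Lemma 4.** *Except with probability $1/(100nT)$, on $\mathcal E_0$ we have $\|\Pi_{\mathcal Y}(u_t,0)\|\le\rho/20$ for all $t>\tau$.*

*Proof.* (Step 1: the possible queries.) Condition on $G_i$, on $M_iH$, and on $u_l$ and $Hu_l$ for $l\le\tau$. These determine the worker's truncated oracles through stage $s$. Its queries are therefore a function of two strings: the string $\omega_0$ received before stage $s$, and the string $\omega\in\{0,1\}^B$ received during it.

For every possible pair of strings, let $\mathcal Z(\omega_0,\omega)\subseteq\mathbb R^m$ be spanned by the $z$-parts of the resulting queries, by $Hu_1,\dots,Hu_\tau$, and by the rows of $M_i$. Its dimension is at most $Q+T+k\le m/2$.

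(Step 2: few directions can be unmasked.) Fix an $\eta$-net $\mathcal M$ of the unit sphere of $\mathbb R^r$ with $|\mathcal M|\le(3/\eta)^r\le e^{m/4}$. Given $\omega_0$, start from $U=\operatorname{span}(u_1,\dots,u_\tau)$. As long as some pair $(\omega,p)\in\{0,1\}^B\times\mathcal M$ satisfies
$$\operatorname{dist}\big(Hp,\ \mathcal Z(\omega_0,\omega)\big)<\tfrac1{20}\operatorname{dist}(p,U), \tag{4}$$
take the first such pair and add $p$ to $U$.

We bound the probability of $T$ additions. Fix $\omega_0$ and a sequence of $T$ pairs. At each step, condition further on the restriction of $H$ to the current $U$. This determines whether (4) held at the earlier steps.

The projection of $Hp$ onto $\mathcal Z(\omega_0,\omega)^\perp$ is then Gaussian with covariance $\operatorname{dist}(p,U)^2I/m$, in some dimension $D\ge m/2$. Conditioning on $M_iH$ does not affect this, because the rows of $M_i$ lie in $\mathcal Z(\omega_0,\omega)$. Multiplying the maximal density by the volume of a ball, we see that (4) has conditional probability at most
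$$\Big(\frac{e\,m}{400D}\Big)^{D/2}\le\Big(\frac e{200}\Big)^{m/4}\le e^{-m}.$$
By a union bound, the probability that some $\omega_0$ admits $T$ additions is at most
$$2^{TB}(2^B|\mathcal M|)^Te^{-mT}\le e^{-0.4mT}.$$

(Step 3: the new directions are not among them.) Let $U$ be the final subspace for the string $\omega_0$ actually received. Outside the event just bounded, $\dim U\le2T$.

Since $\tau\ge s$, the subspace $U$ is independent of $(u_t)_{t>\tau}$. By the choice of $h$, when $\dim U\le 2T$ we have $\|\Pi_Uu_t\|\le\eta$ for all $t>\tau$, except with probability $1/(200nT)$.

Every $y\in\mathcal Y$ has the form $(p,\lambda e)$, with $e=z-Hp$ and $z\in\mathcal Z(\omega_0,\omega)$. We may assume $\|p\|=1$, as the case $p=0$ is trivial. Choose $p'\in\mathcal M$ within distance $\eta$ of $p$. Because (4) fails for $p'$,
$$\operatorname{dist}(p',U)\le20(\|e\|+2\eta).$$
It follows that
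$$|\langle u_t,p\rangle|\le42\eta+20\|e\|\le(42\eta+20/\lambda)\|y\|\le\tfrac\rho{20}\|y\|.\qquad ∎$$

**Lemma 5.** *Let $\mathcal V=G_i\mathcal Y$. Except with probability $1/(100nT)$, on $\mathcal E_0$ we have, for all $t$,*
$$\|\Pi_{\mathcal V}c_t\|\le10\,\|\Pi_{\mathcal Y}(u_t,0)\|+\rho/2.$$

*Proof.* Condition on all randomness except $G=G_i$. We simulate the truncated execution through stage $s$ with adaptive matrix-vector products.

For each generator $y$ of $\mathcal Y$, reveal $Gy$ when it is first needed. Extend an orthonormal basis $q_1,q_2,\dots$ of the revealed images, and immediately reveal $G^\top q_l$ for the new basis vector. By the first claim of Lemma 3, this suffices to answer every query. At the end, the vectors $q_l$ span $\mathcal V$, and there are at most $Q+T$ of them.

Let $\mathcal Y_l$ be the span of the generators used before $G^\top q_l$ is revealed. The block of $G$ orthogonal to all earlier left and right queries remains Gaussian and independent of the past. Hence, given the past, $\Pi_{\mathcal Y_l^\perp}G^\top q_l$ has law $\mathcal N(0,\Pi_{\mathcal Y_l^\perp}/k)$.

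Add an independent Gaussian component in $\mathcal Y_l$ to each of these vectors. This produces i.i.d. $\mathcal N(0,I/k)$ vectors. Let them be the rows of a matrix $\Gamma$, padded with independent rows to height $Q+T$. By (1), except with the stated probability,
$$\|\Gamma\|\le5,\qquad \|\Gamma(u_t,0)\|\le\rho/2\quad\text{for all }t.$$

Put $u=(u_t,0)$ and $u'=u-\Pi_{\mathcal Y}u$. Since $u'$ is orthogonal to every $\mathcal Y_l$, we have $\langle q_l,Gu'\rangle=(\Gamma u')_l$. Therefore
$$\|\Pi_{\mathcal V}Gu\|\le\|G\|\,\|\Pi_{\mathcal Y}u\|+\|\Gamma u'\|\le(\|G\|+\|\Gamma\|)\,\|\Pi_{\mathcal Y}u\|+\|\Gamma u\|.\qquad ∎$$

### A.4 Proof of Theorem 1

Let $T$ be the largest multiple of $40$ with $5C_3T^4\le\kappa$. Then $T=\Theta(\kappa^{1/4})$, and the hypotheses of the theorem give $T\ge80$ and (1). By rescaling arguments and values, we may assume $\mu=1/(5T^2)$ and $\Delta=14T$. On $\mathcal E_0$, the random instance then satisfies Assumption 1.

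Apply Lemmas 4 and 5 to all pairs $(i,s)$. With probability at least $0.97$, the event $\mathcal E_0$ holds and Lemma 3 applies to every truncated query. By induction on the queries, the true and truncated executions then agree for $(S-1)B$ ticks.

Any output of the truncated execution is independent of $u_{S+1}$. It therefore satisfies $|\langle u_{S+1},p\rangle|\le\eta\|p\|$, except with probability $0.01$. By Lemma 2, with probability at least $0.96$ the instance is admissible and one of the following occurs:

- the algorithm runs for more than $(S-1)B$ ticks;
- its error is at least $T/4=\Delta/56$.

If the algorithm is $\epsilon$-accurate, Markov's inequality bounds the probability of the second alternative on admissible instances by $0.56$. The first thus has probability at least $0.4$. So on some admissible instance, the expected number of ticks is at least $0.4(S-1)B=\Omega(d\kappa^{1/4})$. ∎

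## Appendix B. Convergence of GRANITE

Integers are sent in a self-delimiting code, where $j$ costs $O(\log(2+|j|))$ bits. Until the final count of ticks, the constants hidden in $\lesssim$ do not depend on $C_0$.

### B.1 Proof of Lemma 1

The function $q$ integrates to $\mathbb E\,\ell(\zeta_1)=1$. Given $h$, the vector $\zeta_J$ is a standard Gaussian conditioned on $\ell\ge h$. Its density relative to $\mathcal N(0,I)$ is therefore
$$\int_0^\infty q(h)\,\frac{\mathbf 1\{\ell(\zeta)\ge h\}}{q(h)}\,dh=\ell(\zeta).$$
Thus $\zeta_J\sim\mathcal N(\delta,I)$, which proves the first claim.

Given $h$, the index $J$ is geometric with mean $1/q(h)$. Markov's inequality and $\mathbb E\,\ell(\zeta_1)^4=e^{6\|\delta\|^2}$ give
$$\mathbb E\sqrt J\le\int_0^\infty\sqrt{q(h)}\,dh\le\int_0^\infty\min\{1,\ e^{3\|\delta\|^2}h^{-2}\}\,dh=2e^{3\|\delta\|^2/2}.$$
By Jensen's inequality,
$$\mathbb E\max_i\log J_i\le2\log\sum_i\mathbb E\sqrt{J_i}\le3\|\delta\|^2+2\log(2n).\qquad ∎$$

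### B.2 An Idealized Recursion

Fix an epoch and condition on its center $a$. Define
$$D^2=R^2+\frac{f(a)-f^\star}\mu .$$
The average $\phi$ of the functions $\phi_i$ is exactly $f(a+\cdot)$. Let $x^\star$ be its minimizer. By Lemma 1, the vectors $\xi_{i,k}$ are i.i.d. $\mathcal N(0,\sigma^2I)$, and each is independent of everything preceding its GCC call.

We first study the recursion in which proximal steps are exact and the server's averages are replaced by their expectations. Extend the noise to all $k\in\mathbb Z$. Let $\mathcal H$ be the Hilbert space of states $Z=(z_1,\dots,z_n,b)$, where each $z_i$ is a square-integrable function of the noise and $b$ is deterministic, with
$$\|Z\|_{\mathcal H}^2=\frac1n\sum_i\mathbb E\|z_i\|^2+\|b\|^2.$$
In this subsection, a bar denotes the operation $\frac1n\sum_i\mathbb E$. For a state $Z$, put
$$x_i=P_i(z_i),\qquad y_i=z_i-x_i=\gamma\nabla\phi_i(x_i),\qquad e=\bar x-b,\qquad c=\bar x-\bar y-\alpha e,$$
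and define
$$\mathcal SZ=(y_1+c,\ \dots,\ y_n+c,\ b+\alpha e).$$

**Lemma 6 (Dissipation).** *Let $\partial$ denote the difference of a quantity between two states. Then*
$$\|\partial\,\mathcal SZ\|_{\mathcal H}^2\le\|\partial Z\|_{\mathcal H}^2-\alpha\|\partial e\|^2-2\,\overline{\langle\partial x_i,\partial y_i\rangle},$$
*and $\langle\partial x_i,\partial y_i\rangle\ge0$. The same holds for deterministic states, with ordinary averages.*

*Proof.* Separating means from centered parts, the left side equals
$$\overline{\|\partial y_i-\partial\bar y\|^2}+\|\partial\bar x-\alpha\,\partial e\|^2+\|\partial b+\alpha\,\partial e\|^2 .$$
The last two terms sum to $\|\partial\bar x\|^2+\|\partial b\|^2-2\alpha(1-\alpha)\|\partial e\|^2$. Now use $\alpha\le1/2$, Jensen's inequality, and the identity
$$\|\partial x_i\|^2+\|\partial y_i\|^2=\|\partial z_i\|^2-2\langle\partial x_i,\partial y_i\rangle.$$
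The inner product is nonnegative because $\phi_i$ is convex. ∎

The deterministic state $Z^\star$ with $z_i^\star=x^\star+\gamma\nabla\phi_i(x^\star)$ and $b^\star=x^\star$ is a fixed point of $\mathcal S$. Smoothness and convexity give
$$\frac1n\sum_i\|\nabla f_i(a+x^\star)-\nabla f_i(a)\|^2\le2L(f(a)-f^\star).$$
The vectors $\nabla\phi_i(x^\star)$ are obtained by centering the vectors $\nabla f_i(a+x^\star)-g_i$, and $\|g_i-\nabla f_i(a)\|\le R/\gamma$. Together with $\|x^\star\|^2\le2D^2$, this shows that $\|Z^\star\|_{\mathcal H}\lesssim D$.

Let $\Xi_k=(\xi_{1,k},\dots,\xi_{n,k},0)$, so that $\|\Xi_k\|_{\mathcal H}^2=R^2/K$. The idealized recursion is
$$Z_0=0,\qquad Z_{k+1}=\theta_k(\mathcal SZ_k+\Xi_k). \tag{5}$$
Since $\theta_0=0$, we have $Z_1=0$. The associated vectors $\bar x_k,b_k,e_k,c_k$ and $v_k=b_{k+1}-b_k$ are deterministic.

**Lemma 7 (Time shift).** *For $1\le k\le K$ we have $\|Z_k\|_{\mathcal H}\lesssim D$ and*
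$$\Big(\frac1n\sum_i\|c_k-\mathbb Ex_{i,k}\|^2\Big)^{1/2}+\alpha\|e_k\|\lesssim\frac Dk. \tag{6}$$
*Moreover,*
$$\sum_{k=1}^Kk^2\|e_k-e_{k-1}\|^2\lesssim WD^2\log K, \tag{7}$$
$$\phi(\bar x_K)-\phi(x^\star)\lesssim\mu D^2\sqrt\kappa/K. \tag{8}$$

*Proof.* (Step 1: boundedness.) The vector $\Xi_k$ is orthogonal in $\mathcal H$ to $\mathcal SZ_k-Z^\star$. Convexity of the squared norm and Lemma 6 give
$$\|Z_{k+1}-Z^\star\|_{\mathcal H}^2\le(1-\theta_k)\|Z^\star\|_{\mathcal H}^2+\theta_k\|Z_k-Z^\star\|_{\mathcal H}^2+R^2/K.$$
Hence $\|Z_k-Z^\star\|_{\mathcal H}^2\le\|Z^\star\|_{\mathcal H}^2+kR^2/K$. Both $Z_k$ and $\mathcal SZ_k$ thus have norm $O(D)$ for $k\le K+1$.

(Step 2: shifting.) Let $\mathcal U$ act on functions of the noise by replacing each $\xi_{i,k}$ with $\xi_{i,k+1}$. Since the noise is stationary, $\mathcal U$ is a linear isometry of $\mathcal H$. It commutes with $\mathcal S$, preserves expectations, fixes $Z^\star$, and maps $\Xi_{k-1}$ to $\Xi_k$.

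Put $\delta_k=\|Z_k-\mathcal UZ_{k-1}\|_{\mathcal H}$. By (5),
$$Z_{k+1}-\mathcal UZ_k=\theta_k(\mathcal SZ_k-\mathcal S\,\mathcal UZ_{k-1})+\frac{2\,(\mathcal S\,\mathcal UZ_{k-1}+\Xi_k)}{(k+1)(k+2)}. \tag{9}$$
Thus $(k+1)(k+2)\delta_{k+1}\le k(k+1)\delta_k+CD$, which gives $\delta_k\lesssim D/k$. Since $1-\theta_k=2/(k+2)$, it follows that
$$\|\mathcal SZ_k+\Xi_k-\mathcal UZ_k\|_{\mathcal H}\lesssim D/k. \tag{10}$$
The expectation of the state in (10) is $((c_k-\mathbb Ex_{i,k})_i,\ \alpha e_k)$. This proves (6).

(Step 3: damping.) Apply Lemma 6 to $Z_k$ and $\mathcal UZ_{k-1}$, and then use (9):
$$\alpha\|e_k-e_{k-1}\|^2\le\delta_k^2-\|\mathcal SZ_k-\mathcal S\,\mathcal UZ_{k-1}\|_{\mathcal H}^2\le\delta_k^2-\delta_{k+1}^2+CD^2/k^3.$$
Multiply by $k^2$ and sum by parts. The right side totals at most $\sum_{k\le K}(2k\delta_k^2+CD^2/k)\lesssim D^2\log K$. This proves (7).

(Step 4: accuracy.) Define
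$$h_i(x)=\phi_i(x)-\phi_i(x^\star)-\langle\nabla\phi_i(x^\star),x-x^\star\rangle.$$
These functions are convex, nonnegative and $L$-smooth, and they average to $\phi-\phi(x^\star)$. Convexity gives $h_i(x)\le\langle\nabla h_i(x),x-x^\star\rangle$. Lemma 6, applied to $Z_K$ and $Z^\star$, therefore yields
$$\begin{aligned}2\gamma\,\overline{h_i(x_{i,K})}&\le\|Z_K-Z^\star\|_{\mathcal H}^2-\|\mathcal SZ_K-Z^\star\|_{\mathcal H}^2\\&=\|\mathcal UZ_K-Z^\star\|_{\mathcal H}^2-\|\mathcal SZ_K+\Xi_K-Z^\star\|_{\mathcal H}^2+R^2/K\ \lesssim\ D^2/K,\end{aligned}$$
where the last step uses (10).

A nonnegative $L$-smooth function $h$ satisfies $\|\nabla h\|^2\le2Lh$, and hence
$$h(x')\le2h(x)+L\|x'-x\|^2. \tag{11}$$
Apply this to $h_i$ with $x=\mathbb Ex_{i,K}$ and $x'=\bar x_K$. Jensen's inequality and (6) give
$$\phi(\bar x_K)-\phi(x^\star)\lesssim\frac{D^2}{\gamma K}+\frac{LD^2}{K^2}.$$
Since $1/\gamma=\mu\sqrt\kappa$ and $K\ge\sqrt\kappa$, this proves (8). ∎

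**Lemma 8 (Extrapolation).** *Let $t(k)$ be the start of the block containing $k$. Then*
$$\sum_{k=1}^K\big\|c_k-c_{t(k)}-(k-t(k))\,v_{t(k)}\big\|^2\lesssim\frac{D^2\log K}W .$$

*Proof.* We have $v_k=\theta_k\alpha e_k-(1-\theta_k)b_k$, so $\|v_k\|\lesssim D/k$ by (6). Also,
$$v_{k+1}-v_k=\theta_{k+1}\alpha(e_{k+1}-e_k)+(\theta_{k+1}-\theta_k)(\alpha e_k+b_k)-(1-\theta_{k+1})v_k.$$
Hence $\|v_{k+1}-v_k\|\le\alpha\|e_{k+1}-e_k\|+CD/k^2$.

Only indices with $k>t=t(k)$ contribute to the sum. For these, $1\le k-t<\alpha t\le W$, and so $t>W$ and $t\ge k/2$. Put $\Sigma_k=\sum_{j=t+1}^k\|e_j-e_{j-1}\|$. Since $\bar x_k=b_k+e_k$,
$$\|\bar x_k-\bar x_t-(k-t)v_t\|\le\|e_k-e_t\|+\sum_{j=t}^{k-1}\|v_j-v_t\|\le2\Sigma_k+C\alpha^2D.$$
By (6), replacing $\bar x$ with $c$ adds at most $CD/k$.

It remains to sum the squares of these three terms. Cauchy–Schwarz within each block, followed by (7), gives
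$$\sum_k\Sigma_k^2\le\alpha^2\sum_{j\le K}j^2\|e_j-e_{j-1}\|^2\lesssim\frac{D^2\log K}W.$$
The other two terms contribute $O(K\alpha^4D^2+\sum_{k>W}D^2/k^2)=O(D^2/W)$. ∎

### B.3 Finitely Many Workers

Hats denote the quantities computed by Algorithm 2. In particular, $\hat{\bar x}_k$ is the server's average in round $k$.

**Lemma 9 (Coupling).** *Let $n\ge K^4$, and drive (5) with the noise that occurs in Algorithm 2. For $k\le K$, each of the differences $\hat{\bar x}_k-\bar x_k$, $\hat b_k-b_k$, $\hat e_k-e_k$ and $\hat c_k-c_k$ has mean square $O(D^2/K^2)$.*

*Proof.* Extend $\|\cdot\|_{\mathcal H}$ to states with random $b$ by taking expectations over all randomness. Put $\varepsilon_k=\|\hat Z_k-Z_k\|_{\mathcal H}$.

Let $\mathcal S_n$ be the map $\mathcal S$ with ordinary averages, applied separately to each outcome. It is nonexpansive by Lemma 6.

In (5), the state $z_{i,k}$ depends only on the noise of worker $i$. The pairs $(x_{i,k},z_{i,k})$ are therefore independent across $i$. Their empirical averages differ from their expectations by $O(D/\sqrt n)$ in root mean square. Thus
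$$Z_{k+1}=\theta_k(\mathcal S_nZ_k+\Xi_k+A_k),\qquad \|A_k\|_{\mathcal H}\lesssim D/K^2 .$$

The actual recursion is
$$\hat Z_{k+1}=\theta_k(\mathcal S_n\hat Z_k+\Xi_k+A_k'+A_k''),$$
with two error terms.

- The term $A_k'$ comes from the inexact proximal steps. Since $P_i$ is nonexpansive and $P_i(z_i^\star)=x^\star$, we have $\|A_k'\|_{\mathcal H}\lesssim(D+\varepsilon_k)/K^2$.
- The term $A_k''$ comes from $\mathrm{Up}$, and it has mean zero given the past. By independence across workers, $\|A_k''\|_{\mathcal H}^2\lesssim(W/n)(D+\varepsilon_k)^2\le(D+\varepsilon_k)^2/K^3$.

Subtracting the two recursions gives
$$\varepsilon_{k+1}^2\le\Big(\varepsilon_k+\frac{C(D+\varepsilon_k)}{K^2}\Big)^2+\frac{C(D+\varepsilon_k)^2}{K^3}\le\Big(1+\frac{C'}K\Big)\varepsilon_k^2+\frac{C'D^2}{K^3}.$$
Since $\varepsilon_1=0$, we obtain $\varepsilon_k\lesssim D/K$. Each difference in the statement is bounded, up to a constant, by $\varepsilon_k$ plus the sampling, proximal and uplink errors estimated above. ∎

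### B.4 Proof of Theorem 2

**Accuracy.** We show by induction that $\mathbb E[f(a)]-f^\star\le\mu R^2$ at the start of every epoch. This holds initially, and it implies $\mathbb ED^2\le2R^2$.

Let $a^+$ be the next center. Apply (11) to $\phi-\phi(x^\star)$, and use (8), Lemma 9 and the rounding error $R/K^2$. This gives
$$\mathbb E[f(a^+)]-f^\star\lesssim\mu R^2\sqrt\kappa/K\le\mu R^2/C_0^2 .$$
For large $C_0$ the left side is at most $\mu(R/2)^2$. After $E$ epochs, the expected gap is therefore at most $4^{-E}\Delta\le\epsilon$.

**Cost of GCC.** Recall that $v_t=\theta_t\alpha e_t-(1-\theta_t)b_t$, and the same formula holds with hats. Within a block, $(k-t)\alpha\le1$ and $(k-t)(1-\theta_t)\le1$. By Lemma 9, the actual extrapolation error thus differs from the idealized one by $O(D/K)$ in root mean square, rounding included.

By Lemmas 1 and 8, the expected number of ticks spent on GCC in one epoch is
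$$O\Big(\frac{Kd}{R^2}\,\mathbb E\Big[\frac{D^2\log K}W+\frac{D^2}K\Big]+K\log n\Big)=O(dW\log K+K\log n).$$

**Cost of the setup.** In grid units, each $g_i$ is an integer vector. In the first epoch, $\|\nabla f(0)\|\le\sqrt{2L\Delta}=\sqrt2R/\gamma$. Every entry of $\sum_ig_i$, in grid units, is therefore less than $2.5\,n\sqrt d$ in absolute value.

The workers send their entries modulo $\lceil5n\sqrt d\rceil+1$. The server recovers the sum exactly and returns it. This needs no bound on the individual gradients.

In later epochs the grids are nested, because $R$ is halved. Each worker sends the change in $g_i$, and the server returns the sum of these changes. In grid units, each change has entries of size $O(\sqrt d\,(1+\sqrt\kappa\,\|a-a_{\rm old}\|/R))$. By strong convexity and the induction above, $\mathbb E\|a-a_{\rm old}\|^2\lesssim R^2$.

**Remaining costs.** Outside GCC, each link carries the following numbers of integers per epoch:

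- $O(d)$ for the setup and the end of the epoch;
- $O(K\lceil d/W\rceil)=O(dW+K)$ for $\mathrm{Up}$;
- $O(dW\log K)$ at the starts of blocks.

By Lemmas 7 and 9 and the setup estimates, the largest integer sent in any given round has expected magnitude at most $(ndK)^{O(1)}$. Since $K\le n$, Jensen's inequality bounds its expected length by $O(\log(nd))$.

An epoch therefore takes $O((dW+K)\log^2(nd))$ ticks in expectation. With $W=O(\kappa^{1/4})$ and $K=O(\sqrt\kappa)$, this is the claimed bound.

Finally, an epoch has $O(K)$ rounds. Each proximal problem has condition number at most $1+\gamma L=1+\sqrt\kappa$. Accelerated gradient descent reaches the relative accuracy $K^{-2}$ in $O(\kappa^{1/4}\log(2\kappa))$ queries, which gives the stated query count. ∎
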